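# Commutativity of Knowledge, Coxeter Groups and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burigana, Felli, Montali and Troquard proposed a family of commutativity axioms as a basis for epistemic planning. We ask when the resulting logics are themselves decidable. We let each pair of agents have its own degree of commutativity, so that a logic is specified by a Coxeter matrix, and we prove three classifications. First, the common knowledge of a group is definable by a formula of individual knowledge exactly when its Coxeter group is finite. Second, satisfiability without common knowledge is decidable exactly when no three agents generate a finite group. Third, satisfiability with common knowledge is decidable exactly when the constrained pairs of agents form a forest. In particular, for $b\ge2$ the logic of $b$-commutativity is decidable and has the finite model property for any number of agents. With common knowledge it is undecidable from three agents on, even over finite models. We also show that weak commutativity of order $\ell$ among $n$ agents is decidable exactly when $\ell=n$.

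## 1 Introduction

The logic S5$_n$ says nothing on how the knowledge of one agent relates to that of another. In their semantic approach to epistemic planning, Burigana et al. [5] add the following interaction axioms, for all distinct agents $i,j$:

$$\mathbf C:\ \Box_i\Box_j\varphi\to\Box_j\Box_i\varphi,\qquad\qquad \mathbf C^b:\ (\Box_i\Box_j)^b\varphi\to(\Box_j\Box_i)^b\varphi .$$

They also consider a weak variant $\mathbf{wC}_\ell$, which permutes the boxes of $\ell$ distinct agents. Under $\mathbf C$, and under $\mathbf C^b$ for two agents, they characterize common knowledge by a finite string of boxes.

They do not ask whether one can *reason* in these logics, for instance to check that the description of an initial situation is consistent. For $\mathbf C$ the answer is classical: satisfiability is decidable for two agents [18] and undecidable for three [15]. The logics of $\mathbf C^b$ lie between this undecidable logic and the decidable S5$_n$. So how much commutativity can a decidable logic of knowledge have?

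Our starting point is that $\mathbf C^b$ is a *braid relation* of length $2b$. We allow each pair $i,j$ a braid relation of its own length $m_{ij}\ge2$, with $m_{ij}=\infty$ meaning no constraint. These numbers define a Coxeter group. Our contribution has three parts.

First, we show that the common knowledge of a group of agents has a finitary characterization iff the corresponding Coxeter group is finite. We also determine the least modal depth of such a characterization.

Second, we show that satisfiability without common knowledge is decidable iff

$$\frac1{m_{ij}}+\frac1{m_{jk}}+\frac1{m_{ik}}\le1\qquad\text{for all distinct } i,j,k .$$

Thus the logic is undecidable precisely when some three agents have finitary common knowledge.

Finally, we show that satisfiability with common knowledge is decidable iff the pairs with $m_{ij}<\infty$ form a forest. Here the finite values of the $m_{ij}$ play no role.

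These classifications allow infinite models. When all $m_{ij}\ge3$, which covers $\mathbf C^b$ for $b\ge2$, the second and third also hold over finite models. All our results concern the logics, not the plan existence problem.

Section 2 gives the preliminaries. Section 3 introduces the logics and treats common knowledge. Section 4 classifies satisfiability, and Section 5 applies the results to the logics of [5]. Section 6 discusses related work. The longer proofs are given in full in the Appendix.

## 2 Epistemic Logic and Coxeter Groups

### 2.1 Epistemic Models

Fix agents $\mathcal{AG}=\{1,\dots,n\}$, with $n\ge2$, and a countably infinite set of atoms. The language $\mathcal L^C$ is given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid C_G\varphi\qquad(\varnothing\ne G\subseteq\mathcal{AG}),$$

and $\mathcal L$ is its fragment without the operators $C_G$.

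**Definition 1 (Frames and Models).** A *frame* is a non-empty, possibly infinite set $X$ of worlds with an equivalence relation $R_i$ for each agent. A *model* adds a valuation. The operator $\Box_i$ is interpreted by $R_i$, and $C_G$ by the transitive closure $R_G^*$ of $\bigcup_{i\in G}R_i$.

We call the classes of $R_i$ *$i$-classes* and those of $R_G^*$ *$G$-components*. For a word $u=u_1\dots u_a$ of agents, a *$u$-chain* is a sequence $x_0R_{u_1}x_1\dots R_{u_a}x_a$, and we then write $x_0R_ux_a$. We put $\Box_u=\Box_{u_1}\cdots\Box_{u_a}$, and likewise for $\Diamond_u$. The alternating word $ijij\dots$ of length $m$ is denoted by $[ij]_m$.

**Definition 2 (Class Graph).** For $e=\{i,j\}$, the *class graph* $K_e$ is the bipartite multigraph with the $i$-classes on one side and the $j$-classes on the other. Each world is an edge joining its two classes.

The connected components of $K_e$ correspond to the $e$-components.

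### 2.2 Coxeter Groups

A *Coxeter matrix* $M$ assigns a value $m_e=m_{ij}\in\{2,3,\dots,\infty\}$ to each pair $e=\{i,j\}$ of distinct agents. Its *Coxeter group* $W$ has generators $s_i$ and relations $s_i^2=1$ and, for finite $m_{ij}$, $(s_is_j)^{m_{ij}}=1$. We write $W_G$ for the subgroup generated by $\{s_i: i\in G\}$.

A shortest word for $w\in W$ is *reduced*, and its length is denoted by $|w|$. One always has $|ws_i|=|w|\pm1$. The set of *descents* of $w$ is $D(w)=\{i:|ws_i|<|w|\}$. We use the following standard facts [4, 7].

- **(W1)** $W_G$ is the Coxeter group of $M$ restricted to $G$, with the same lengths. Each coset $wW_G$ has a unique shortest element $g$, and $|gv|=|g|+|v|$ for all $v\in W_G$.
- **(W2)** $W_{\{i,j\}}$ is dihedral of order $2m_{ij}$. If $m=m_{ij}$ is finite, its longest element has the reduced words $[ij]_m$ and $[ji]_m$. Every other element has exactly one reduced word.
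- **(W3)** $W_{D(w)}$ is always finite. A finite $W_G$ has a unique longest element, whose set of descents is $G$.
- **(W4)** Any two reduced words for an element are related by replacements of factors $[ij]_{m_{ij}}$ with $[ji]_{m_{ij}}$.
- **(W5)** For distinct $i,j,k$, the group $W_{\{i,j,k\}}$ is finite iff $1/m_{ij}+1/m_{jk}+1/m_{ik}>1$. Such a triple is called *spherical*.

The *interaction graph* $\Gamma_M$ has the agents as vertices and the pairs $e$ with $m_e<\infty$ as edges. A spherical triple is always a triangle of $\Gamma_M$.

## 3 Pairwise Commutativity and Common Knowledge

**Definition 3 (The Logic $M$-S5$_n$).** The logic $M$-S5$_n$ extends S5$_n$ with the axiom

$$\Box_{[ij]_m}\varphi\leftrightarrow\Box_{[ji]_m}\varphi$$

for each pair with $m=m_{ij}<\infty$. An *$M$-frame* is a frame with $R_{[ij]_m}=R_{[ji]_m}$ for these pairs, and an *$M$-model* is a model on an $M$-frame.

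These are Sahlqvist axioms, so the logic is sound and complete for $M$-frames in the language $\mathcal L$. The logics C-S5$_n$ and C$^b$-S5$_n$ of [5] are given by the constant matrices $2$ and $2b$. We write $\mathrm{Sat}(M,\mathcal L)$ and $\mathrm{Sat}(M,\mathcal L^C)$ for the satisfiability problems over $M$-models.

**Lemma 1.** For a frame, a pair $e=\{i,j\}$ and $2\le m<\infty$, the following are equivalent:

(a) $R_{[ij]_m}=R_{[ji]_m}$;

(b) both relations equal $R_e^*$;

(c) every component of $K_e$ has diameter at most $m$.

*Proof.* The two words end with different letters. Under (a), the common relation is therefore unchanged by appending $R_i$ or $R_j$. As it is reflexive, it equals $R_e^*$. The converse is trivial.

The worlds $x_1,\dots,x_{m-1}$ of an alternating $u$-chain $x_0,\dots,x_m$ are the edges of a walk from the $u_1$-class of $x_0$ to the $u_m$-class of $x_m$, and conversely. A walk can always be prolonged by two edges. So (b) says that two connected vertices whose distance has the parity of $m-1$ are at distance at most $m-1$. Since $K_e$ is bipartite and has no isolated vertex, this is equivalent to (c). ∎

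Thus every constrained pair has finitary common knowledge. For larger groups the answer depends on $W_G$.

**Theorem 1.** Let $G$ be a non-empty set of agents.

1. If $W_G$ is finite and $u$ is a reduced word for its longest element, then $C_G\varphi\leftrightarrow\Box_u\varphi$ is valid on $M$-frames.
2. If $\psi\in\mathcal L$ is equivalent to $C_Gp$ on $M$-frames, then $W_G$ is finite and the modal depth of $\psi$ is at least the length of $u$.

*Proof.* (1) By (W4), $R_u$ does not depend on the reduced word chosen. By (W3), the word can end with any $i\in G$. So $R_u$ is unchanged by appending $R_i$, and hence equals $R_G^*$.

(2) Take $W_G$ as the set of worlds. The $i$-classes are the pairs $\{w,ws_i\}$ for $i\in G$, and singletons for $i\notin G$. For finite $m_e$, the components of $K_e$ are cycles of length $2m_e$ or stars, so this is an $M$-frame. Make $p$ true everywhere, and then everywhere except at $w$. At the world $1$, the formula $C_Gp$ distinguishes the two models, while no formula of $\mathcal L$ of depth below $|w|$ does. ∎

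**Example 1.** Consider three generals whose pairs have the values $(2,3,5)$. Their common knowledge equals a string of 15 boxes, and no smaller depth suffices. With the values $(2,3,6)$ or $(4,4,4)$, any two generals have finitary common knowledge, but the three together do not.

## 4 Satisfiability with Pairwise Commutativity

We prove decidability results in Sections 4.1 and 4.2, and the matching undecidability results in Section 4.3.

### 4.1 Matrices without Spherical Triples

Fix $\varphi\in\mathcal L$ of modal depth $d$. A *label* is a set of subformulae of $\varphi$ that respects $\neg$ and $\wedge$, and contains $\psi$ whenever it contains $\Box_i\psi$.

**Definition 4 (Types).** There is one type $*$ of rank $-1$. For each $i$, it is its own unique $i$-successor. A type of rank $k\ge0$ consists of a label and, for each agent $i$, a non-empty set of types of rank $k-1$, its *$i$-successors*. We write $\gamma\to_i\gamma'$, and extend this notation to words.

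Types only look forward. The next definition recovers from them enough of the class graph to control its diameter.

**Definition 5 (Branch Graph).** Let $\gamma$ be a type, $e=\{i,j\}$ and $m=m_e<\infty$. A *branch* of *height* $a\in\{0,\dots,m-1\}$ consists of a word $u\in\{[ij]_m,[ji]_m\}$ and a sequence $\gamma=\gamma_0\to_{u_1}\dots\to_{u_a}\gamma_a$. Its *agent* is $u_{a+1}$. Under one-step extension, the branches form two trees, one for each word.

The *branch graph* $B_e(\gamma)$ consists of these trees and further edges called *bridges*. A bridge joins two branches of height $m-1$, with agents $i,j$ and last types $\alpha,\beta$ respectively, whenever some type is both an $i$-successor of $\alpha$ and a $j$-successor of $\beta$.

**Definition 6 (Good Types).** A type is *good* if every type $\gamma$ reachable from it, itself included, satisfies the following conditions. The last two range over all $e=\{i,j\}$ with $m=m_e<\infty$.

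- **(G1)** If $\gamma$ has rank at least $1$ and $\Box_i\psi$ is a subformula, then $\gamma$ and its $i$-successors agree on $\Box_i\psi$. Moreover, $\Box_i\psi$ is in the label of $\gamma$ iff $\psi$ is in the label of every $i$-successor.
- **(G2)** The same types are reached from $\gamma$ along $[ij]_m$ and along $[ji]_m$.
- **(G3)** In $B_e(\gamma)$, any two branches (possibly equal) whose heights add up to at least $m$ are joined by a walk of length at most $m$ that uses a bridge.

**Lemma 2.** If $\varphi$ has an $M$-model, then $\varphi$ is in the label of a good type of rank $d$.

**Lemma 3.** If $M$ has no spherical triple and $\varphi$ is in the label of a good type of rank $d$, then $\varphi$ has an $M$-model.

The model of Lemma 3 has one layer of worlds for each $w\in W$, and a world has one parent for each descent of $w$. Without spherical triples there are at most two parents, so conditions on pairs of agents suffice.

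**Theorem 2.** If $M$ has no spherical triple, then $\mathrm{Sat}(M,\mathcal L)$ is decidable.

*Proof.* The finitely many types of rank $d$ can be listed, and goodness is a finite check. Apply Lemmata 2 and 3. ∎

If no pair has $m_e=2$, the remote part of this model can be collapsed.

**Theorem 3.** If $m_e\ge3$ for all pairs $e$, then every formula of $\mathcal L$ that has an $M$-model has a finite one.

### 4.2 Forests

With common knowledge, a formula constrains worlds at every distance, so types of finite rank no longer suffice. When $\Gamma_M$ has no cycle, we can instead summarize each constrained pair separately and combine the summaries.

**Theorem 4.** If $\Gamma_M$ is a forest, then every formula of $\mathcal L^C$ that has an $M$-model has one of at most triply exponential size. Hence $\mathrm{Sat}(M,\mathcal L^C)$ is decidable.

### 4.3 Cycles

Any cycle of constrained pairs can simulate a queue machine. The queue is stored along a closed chain of worlds, and each step of the machine reroutes part of the chain. The commutativity axiom is what reconnects the new part to the old one.

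**Theorem 5.**

1. If $\Gamma_M$ has a cycle, then $\mathrm{Sat}(M,\mathcal L^C)$ is undecidable.
2. If $M$ has a spherical triple, then $\mathrm{Sat}(M,\mathcal L)$ is undecidable.
3. If $\Gamma_M$ has a cycle and $m_e\ge3$ for all $e$, then satisfiability of $\mathcal L^C$ over finite $M$-models is undecidable.

Combining Theorems 1, 2, 4 and 5, we obtain the classification.

**Corollary 1.** For every Coxeter matrix $M$:

1. $\mathrm{Sat}(M,\mathcal L)$ is decidable iff $M$ has no spherical triple, iff $C_Gp$ is not definable in $\mathcal L$ for any group $G$ of three agents.
2. $\mathrm{Sat}(M,\mathcal L^C)$ is decidable iff $\Gamma_M$ is a forest.

**Example 2.** For the generals of Example 1, the logic with values $(2,3,5)$ is undecidable. The one with values $(2,3,6)$ is decidable, but becomes undecidable when common knowledge is added. If any one pair is left unconstrained, both languages are decidable.

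## 5 The Logics of Generalized Commutativity

We now return to the two generalizations of $\mathbf C$ proposed in [5].

**$b$-Commutativity.** For $b\ge2$, the constant matrix $2b$ has no spherical triple, and its interaction graph is complete. Theorems 1–5 give the following.

**Corollary 2.** Let $b\ge2$. In the language $\mathcal L$, the logic C$^b$-S5$_n$ is decidable and has the finite model property for every $n$. In $\mathcal L^C$ it is decidable iff $n=2$, over arbitrary as well as over finite models. For no group of three or more agents is common knowledge definable in $\mathcal L$.

**Weak commutativity.** Let $1<\ell\le n$. The frames of wC$_\ell$-S5$_n$ are those in which $R_u=R_{u'}$ whenever $u$ lists $\ell$ distinct agents and $u'$ is a permutation of $u$. For $\ell>2$ these are not braid relations, but our reduction adapts to them.

**Theorem 6.** In either language, satisfiability over the frames of wC$_\ell$-S5$_n$ is decidable iff $\ell=n$.

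## 6 Related Works

Three lines of research are close to ours.

The first concerns interaction axioms in epistemic logic. Theorem 1(1) extends the characterizations of common knowledge in [5], which are the cases of the groups $(\mathbb Z/2)^n$ and of the dihedral groups of order $4b$. We use none of the planning results of [5]. In particular, we do not use the bound on contracted states in its Lemma 4, which conflicts with the known failure of local tabularity for C-S5$_2$ (see [3]). For recent work on plan existence, see [1].

The second is many-dimensional modal logic [10]. Matrices whose finite entries all equal $2$ include the commutators of S5, for complete interaction graphs [15, 18], and the products of two multi-agent S5 logics, for complete bipartite ones. We claim no novelty for these special cases. The undecidability theorem of Hirsch, Hodkinson and Kurucz [13] covers all logics between K$^3$ and S5$^3$, and so needs full commutativity. Our use of types of bounded rank follows the finite depth method of Gabbay and Shehtman [11]. Braid axioms also define grammar logics [9]. The decidability results for regular grammars [8] and for quasi-dense logics [14] concern other kinds of rules.

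The third is the theory of buildings. Our frames are the chamber systems of Tits [19]. In a building, the components of $K_e$ have diameter $m_e$ and girth $2m_e$, whereas our axioms only bound the diameter. The layered construction of Lemma 3 takes its idea from Ronan's free construction of buildings without spherical residues of rank three [17]. What we add is the finite condition (G3) and the proof that it is both necessary and sufficient to control diameters. The algebra behind Theorem 1 is that of Coxeter monoids [20], and the gluing in Theorem 4 is that of acyclic database joins [2]. Canavoi and Otto [6] use groups generated by involutions for a different purpose, the model theory of common knowledge.

Table 1 summarizes the results.

| Logic | $\mathcal L$ | $\mathcal L^C$ |
|---|---|---|
| S5$_n$ [12] | decidable | decidable |
| C-S5$_2$ [18] | decidable | decidable |
| C-S5$_n$, $n\ge3$ [15] | undecidable | undecidable |
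| C$^b$-S5$_n$, $b\ge2$, $n\ge3$ | **decidable** | **undecidable** |
| wC$_n$-S5$_n$ | **decidable** | **decidable** |
| wC$_\ell$-S5$_n$, $\ell<n$ | **undecidable** | **undecidable** |
| $\Gamma_M$ a forest | **decidable** | **decidable** |
| a cycle, no spherical triple | **decidable** | **undecidable** |
| a spherical triple | **undecidable** | **undecidable** |

*Table 1. Satisfiability over arbitrary models. Entries in bold are proved in this paper.*

## 7 Conclusions

We have determined which pairwise commutativity principles give a decidable logic of knowledge, with and without common knowledge. For three or more agents, the finitary common knowledge that makes commutativity attractive is incompatible with decidability in this family. The logic wC$_n$-S5$_n$ shows that the two can coexist if the constraint is placed on the whole group and not on its pairs.

Two questions remain. Our procedure for Theorem 2 is non-elementary, and we have not determined the exact complexity. We also do not know whether Theorem 3 extends to all matrices without spherical triples, such as $(2,3,7)$.

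# Appendix

## A Satisfiability with Pairwise Commutativity

### A.1 Proof of Lemma 2

In an $M$-model, let $t(x)$ be the set of subformulae true at $x$. Put $\tau_k(x)=*$ for $k<0$. For $k\ge0$, let $\tau_k(x)$ have label $t(x)$ and $i$-successors $\{\tau_{k-1}(y):xR_iy\}$.

The sequences of successors of $\tau_k(x)$ along a word $u$ are exactly the sequences $\tau_k(x_0),\dots,\tau_{k-a}(x_a)$ for $u$-chains starting at $x_0=x$. We say that the chain *realizes* the sequence. It suffices to check (G1)–(G3) for every $\tau_k(x)$. The first two are immediate.

For (G3), take branches $\beta,\beta'$ of heights $a,a'$ with $a+a'\ge m$, and realize them by chains from $x$. Let $P,P'$ be the classes of the last worlds of these chains, for the agents of $\beta,\beta'$ respectively. By Lemma 1, $K_e$ has a walk $P=P_0,\dots,P_\lambda=P'$ with $\lambda\in\{m-1,m\}$. Put

$$f=m-1-a,\qquad g=\lambda-(m-1-a').$$

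Then $g-f\ge a+a'-m+1\ge1$.

For each $s$ with $f\le s\le g$, we find a branch $\beta_s$ of height $m-1$ that has the same agent as $P_s$ and is realized by a chain ending in $P_s$.

- The first $f$ edges of the walk prolong the chain for $\beta$. This gives $\beta_f$, at $f$ tree edges from $\beta$.
- The last $\lambda-g$ edges, reversed, prolong the chain for $\beta'$. This gives $\beta_g$, at $\lambda-g$ tree edges from $\beta'$.
- For $f<s<g$, Lemma 1(b) gives an alternating chain of $m$ steps from $x$ into $P_s$ whose last letter is the agent of $P_s$. Deleting the last step gives $\beta_s$.

For $f\le s<g$, take a world $y\in P_s\cap P_{s+1}$. The type $\tau_{k-m}(y)$ witnesses a bridge between $\beta_s$ and $\beta_{s+1}$. We obtain a walk of length $\lambda\le m$ from $\beta$ to $\beta'$ with $g-f\ge1$ bridges. ∎

### A.2 Proof of Lemma 3

By (W3) and (W5), every $w\in W$ has at most two descents. If $D(w)=e$ is a pair, then $m_e<\infty$ and $w$ is the longest element of $wW_e$, by (W1)–(W3). Conversely, the longest element of a finite coset $wW_e$ has descent set exactly $e$.

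**Worlds.** By induction on $|w|$ we define pairwise disjoint finite sets $X_w$. Each $x\in X_w$ has a type $\mathrm{tp}(x)$ of rank $\max(d-|w|,-1)$. For each $i\in D(w)$ it has a *parent* $\pi_i(x)\in X_{ws_i}$, with $\mathrm{tp}(\pi_i(x))\to_i\mathrm{tp}(x)$.

Let $m_e<\infty$, let $g$ be shortest in $gW_e$, and let $v\in W_e$ not be the longest element. The *$e$-root* of $x\in X_{gv}$ is the element of $X_g$ reached by following parents along the unique reduced word of $v$.

- $X_1$ has a single element, carrying the given good type.
- If $D(w)=\{i\}$, then $X_w$ has one element for each pair $(x,\gamma)$ with $x\in X_{ws_i}$ and $\mathrm{tp}(x)\to_i\gamma$. Its parent is $x$ and its type is $\gamma$.
- If $D(w)=e=\{i,j\}$, then $X_w$ has one element for each triple $(x,y,\gamma)$ such that $x\in X_{ws_i}$ and $y\in X_{ws_j}$ have the same $e$-root, $\mathrm{tp}(x)\to_i\gamma$, and $\mathrm{tp}(y)\to_j\gamma$. Its parents are $x$ and $y$, its type is $\gamma$, and its $e$-root is theirs.

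**Claim.** If $x\in X_v$, $i\notin D(v)$ and $\mathrm{tp}(x)\to_i\gamma$, then some $z\in X_{vs_i}$ has $\pi_i(z)=x$ and type $\gamma$.

We use induction on $|v|$. The case $D(vs_i)=\{i\}$ is immediate. Let $D(vs_i)=e=\{i,j\}$ and $m=m_e$. The types from the $e$-root of $x$ up to $x$, followed by $\gamma$, form a sequence along the alternating word of length $m$ that ends in $i$. By (G2), there is a sequence with the same ends along the word that ends in $j$.

Apply the induction hypothesis $m-1$ times, starting at the root and always at group elements shorter than $v$. This gives $y\in X_{vs_is_j}$ with the same $e$-root and $\mathrm{tp}(y)\to_j\gamma$. The triple $(x,y,\gamma)$ proves the Claim.

**The model.** Let $X=\bigcup_wX_w$. The $i$-classes are the sets $\{y\}\cup\pi_i^{-1}(y)$, where $y\in X_v$ and $i\notin D(v)$. They partition $X$, and we call $y$ the *base* of its class. An atom is true at $x$ iff it is in the label of $\mathrm{tp}(x)$. No atom is true at worlds of type $*$.

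**It is an $M$-model.** Fix $e$ with $m=m_e<\infty$. The worlds with a given $e$-root $x$ form a union of classes for both agents of $e$. It suffices to show that the corresponding part of $K_e$ has diameter at most $m$.

Consider a class $P$ in this part, for the agent $h\in e$, with base $y$. The types from $x$ up to $y$ form a branch $F(P)$ of $\mathrm{tp}(x)$ with agent $h$. Define the height of $P$ to be that of $F(P)$. The edges of this part of $K_e$ are of three kinds.

1. The world $x$ joins the two classes of height $0$.
2. The worlds over the intermediate elements of the coset form two trees, rooted at these two classes. The map $F$ preserves parents in these trees. By the Claim, it maps the children of $P$ onto the children of $F(P)$. So $F$ is onto, and every bridge-free walk starting at $F(P)$ lifts to a walk starting at $P$.
3. The worlds over the longest element of the coset join classes of height $m-1$. By construction, $P$ and $P'$ are joined *whenever* $F(P)$ and $F(P')$ are joined by a bridge.

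If the heights of $P$ and $P'$ add up to at most $m-1$, the walk through the edge $x$ has length at most $m$.

Otherwise, (G3) gives a walk of length at most $m$ from $F(P)$ to $F(P')$. Deleting its bridges leaves at least two bridge-free pieces, possibly of length zero. Lift the first piece from $P$, the last one backwards from $P'$, and the others arbitrarily. By item 3, consecutive lifts are joined by edges. So $P$ and $P'$ are at distance at most $m$, and Lemma 1 applies.

**Truth.** Let $x\in X_w$ and let $\psi$ be a subformula of depth at most $d-|w|$. We show by induction on $\psi$ that $\psi$ is true at $x$ iff it is in the label of $x$. The Boolean cases are clear.

For $\Box_i\chi$, let $y\in X_v$ be the base of the $i$-class of $x$. Then $|v|\le|w|$, the type of $y$ has rank at least $1$, and the induction hypothesis for $\chi$ applies throughout the class. By (G1), the labels of $x$ and $y$ agree on $\Box_i\chi$. By the Claim, the types in $\pi_i^{-1}(y)$ are exactly the $i$-successors of $\mathrm{tp}(y)$. By (G1) and the definition of labels, $\Box_i\chi$ is therefore in the label of $y$ iff $\chi$ is in every label of the class.

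In particular, $\varphi$ is true at the element of $X_1$. ∎

### A.3 Proof of Theorem 3

**Lemma A.1.** Suppose all entries of $M$ are at least $3$. Let $e$ be a pair and let $g$ be shortest in $wW_e$. If $|w|\ge|g|+2$, then $D(w)\subseteq e$.

*Proof.* Take a counterexample $(w,e)$ with $|w|$ least, and let $i\in D(w)\setminus e$. Write $e=\{j,k\}$, where a reduced word for $g^{-1}w$ ends in $jk$. Then $k\in D(w)$ and $j\in D(ws_k)$.

As $i,k\in D(w)$, the element $w$ is longest in the finite coset $wW_{\{i,k\}}$. So $ws_k$ exceeds the shortest element of that coset in length by $m_{ik}-1\ge2$, and it has the descent $j\notin\{i,k\}$. This is a shorter counterexample. ∎

The matrix $M$ has no spherical triple, so a satisfiable $\varphi$ has the model of Section A.2. Say that the worlds of $X_w$ have *level* $|w|$. For $m_e<\infty$, call an $e$-component *inner* if its $e$-root has level at most $d$. Call an $i$-class *inner* if its base has level at most $d$, or if it lies in an inner $e$-component with $i\in e$. Other components and classes are *outer*. There are finitely many inner classes.

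In an outer $\{i,j\}$-component, every class of positive height is outer. Indeed, take such a class, say a $j$-class with base in $X_w$. Then $|w|\ge d+2$ and $i\in D(w)$. If the class were inner, it would lie in an inner $\{j,k\}$-component with $k\ne i$. Lemma A.1 would give $D(w)\subseteq\{j,k\}$, a contradiction.

For each $i$, merge all outer $i$-classes into one class $\infty_i$. The inner components of $K_{\{i,j\}}$ do not change. The outer ones, if any, merge into a single component.

Since $m_{ij}\ge3$, each outer component had adjacent classes of heights $1$ and $2$. So $\infty_i$ and $\infty_j$ are adjacent. Every other vertex of the merged component had height $0$, and is adjacent to one of these two. The diameter is thus at most $3\le m_{ij}$, and we still have an $M$-frame.

The truth argument of Section A.2 used only inner classes, so $\varphi$ remains satisfied. Finally, identify worlds that lie in the same classes and satisfy the same atoms. This preserves truth and adjacency in all class graphs, and leaves finitely many worlds. ∎

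### A.4 Proof of Theorem 4

Take an $M$-model of $\varphi\in\mathcal L^C$, and let $t(x)$ be the set of subformulae true at $x$, which we again call its label. For agents $i$ and edges $e=\{i,j\}$ of $\Gamma_M$, put

$$p_i(x)=\{t(y):xR_iy\},\qquad q_e(x)=\{(t(y),p_i(y),p_j(y)):xR_e^*y\}.$$

The *profile* of $x$ is $\hat x=(t(x),(p_i(x))_i,(q_e(x))_e)$. A *record* is a tuple $z$ of the same shape such that:

- for each agent $i$, the coordinates $(t,p_i)$ agree with those of some profile;
- for each edge $e=\{i,j\}$, the coordinates $(t,p_i,p_j,q_e)$ agree with those of some profile $\hat x$. We then say that $x$ *matches $z$ at $e$*.

The *$i$-view* of a record consists of $p_i$ and all $q_e$ with $i\in e$. The new model has the records as worlds. Two records are $i$-related if they have the same $i$-view, and the valuation is read from $t$. Its size is at most triply exponential, and $xR_iy$ implies $\hat xR_i\hat y$. We use two operations on records.

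**Relabelling.** *If $t'\in p_i(z)$, then some record has label $t'$ and the $i$-view of $z$.*

For each edge $e=\{i,j\}$, take a world matching $z$ at $e$. Its $i$-class contains a world with label $t'$ and the same $p_i$ and $q_e$. Copy $p_j$ from that world.

Now continue away from $i$. Given $p_j$ and an unfilled edge $\{j,k\}$, copy $q_{\{j,k\}}$ and $p_k$ from a world whose profile has the coordinates $(t',p_j)$. As there is no cycle, no coordinate is set twice. Fill the other trees of the forest from any world with label $t'$.

**Splicing.** For an edge $e=\{i,j\}$, the *$j$-side* is the tree of $\Gamma_M-e$ containing $j$, and the *$i$-side* is the rest of $\Gamma_M-e$. Let a world $x$ and records $z,z'$ have the same label, with $p_i(z)=p_i(x)$ and $p_j(z')=p_j(x)$. Take $z$ on the $i$-side, $z'$ on the $j$-side, and $q_e(x)$. The result is a record, by definition.

**It is an $M$-model.** Let $z,z'$ lie in one $e$-component, where $e=\{i,j\}$ and $m=m_e<\infty$. They have the same $q_e$, which contains the triples $(t,p_i,p_j)$ of both. So worlds $x_0,x_m$ of a single original $e$-component match $z,z'$ at $e$. By Lemma 1, for either alternating word $u$ of length $m$ there is a $u$-chain $x_0,\dots,x_m$.

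For $h\in e$, the $h$-steps of this chain divide $\{0,\dots,m\}$ into blocks of at most two consecutive indices. Since $m\ge2$, the indices $0$ and $m$ are in different blocks. Assign the $h$-view of $z$ to the block of $0$, and that of $z'$ to the block of $m$. To any other block assign the common $h$-view of its profiles $\hat x_s$.

The view assigned to $s$ always has the coordinates $p_h(x_s)$ and $q_e(x_s)$. Relabelling twice and splicing gives a record $z_s$ with label $t(x_s)$ and both assigned views. Then $z,z_1,\dots,z_{m-1},z'$ is a $u$-chain, as Lemma 1(b) requires.

**Truth.** We show by induction that a subformula is true at $z$ iff it belongs to $t(z)$. We treat $C_{\{i\}}$ as $\Box_i$. We have $t(z)\in p_i(z)$, and the labels in $p_i(z)$ agree on all formulae $\Box_i\psi$, and on all $C_G\psi$ with $i\in G$. This settles the cases in which such a formula belongs to $t(z)$. If $\Box_i\psi\notin t(z)$, some label in $p_i(z)$ lacks $\psi$, and relabelling gives a witness.

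Let $C_G\psi\notin t(z)$, and choose distinct $i,k\in G$. We find a record $z'$ and a world $x$ with $zR_iz'R_k\hat x$.

- If $\Gamma_M$ has a path from $i$ to $k$ with first edge $e$, let $x$ match $z$ at $e$, and splice $z$ with $\hat x$.
- Otherwise, take any $x$ with label $t(z)$. Replace the coordinates of $z$ on the tree containing $k$ by those of $\hat x$.

Then $C_G\psi\notin t(x)$. So a chain of agents in $G$ leads from $x$ to a world where $\psi$ is false. Its profiles complete the required chain from $z$. ∎

### A.5 Proof of Theorem 5

A *queue machine* has a finite alphabet $\Sigma$ and a finite set $Q$ of states, including an initial state $q_0$ and two final states, one accepting and one rejecting. It starts with a single letter $\sigma_0$ in its queue. In a non-final state $q$ it removes the front letter $c$, appends a word $y$ of length at most two, and enters $q'$, where $\delta(q,c)=(y,q')$.

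These machines simulate Turing machines (cf. the tag systems of [16]). Hence no decidable set contains all accepting machines and no rejecting one. We add a blank letter $\#$, on which the machine keeps its state and appends nothing.

Rename the agents of the cycle as $G=\mathbb Z/r$, with $r\ge3$, so that each $\{i,i+1\}$ is an edge of $\Gamma_M$.

**The formula.** A *token* is an atom $A=(i,\eta,c)$ with $i\in G$, $\eta=\pm1$ and *content* $c\in Q\cup\Sigma\cup\{\#\}$. It is a *head* if $c\in Q$, and a *letter* otherwise. Put $\mathrm{in}(A)=\{i-\eta,i\}$ and $\mathrm{out}(A)=\{i,i+\eta\}$.

A *rule* is a pair $\rho=(H,B)$ of a non-final head $H=(i,\eta,q)$ and a letter $B=(i',\eta',c)$ with $\mathrm{out}(H)=\mathrm{in}(B)$. Call this edge $e$ and let $m=m_e$. Let $u_1\dots u_L$ be the alternating word over $e$ with $u_1=i$, $u_L=i'$ and $L\in\{2m,2m+1\}$. Put $k=L-m$, so that $k\ge m$.

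For $1\le s<L$, write $u_{s+1}=u_s+\zeta$ with $\zeta=\pm1$. The *$s$-th list* of the rule consists of the tokens

$$(u_s-a\zeta,\,-\zeta,\,\cdot\,),\qquad a=1,\dots,r-2 .$$

It runs around the cycle from the edge at $u_s$ other than $e$ to the edge at $u_{s+1}$ other than $e$. Thus, in the concatenation of the lists, the out-edge of each token is the in-edge of the next. The first in-edge is $\mathrm{in}(H)$ and the last out-edge is $\mathrm{out}(B)$.

The concatenation has $(L-1)(r-2)\ge3$ tokens. Give them the contents $\#\dots\#\,y\,q'$, where $\delta(q,c)=(y,q')$. Let $\lambda_s$ be the conjunction of the $s$-th list, and let $z_\rho$ be a new atom.

Let $\theta$ be the conjunction of the negations of all rejecting heads and, for each rule, of

$$H\wedge\Diamond_{u_1\dots u_m}B\ \to\ \Diamond_{u_1}\big(\lambda_1\wedge\Diamond_{u_2}(\lambda_2\wedge\dots\Diamond_{u_k}(\lambda_k\wedge z_\rho)\dots)\big),\tag{1}$$

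$$z_\rho\ \to\ \Box_{u_{k+1}\dots u_s}\big(\Diamond_{u_{s+1}\dots u_L}B\to\lambda_s\big)\qquad(k<s<L).\tag{2}$$

Let $\iota$ be the conjunction of the tokens $(1,+1,\cdot),\dots,(r,+1,\cdot)$ with contents $\#\dots\#\,\sigma_0\,q_0$. Put $\Phi=\iota\wedge C_G\theta$.

**Rings.** An *occurrence* is a pair $(x,A)$ where the token $A$ is true at $x$. A *ring* is a cyclic sequence of at least three occurrences with exactly one head, such that consecutive $(x,A),(x',A')$ satisfy

$$\mathrm{out}(A)=\mathrm{in}(A')=f\quad\text{and}\quad xR_f^*x'$$

for some edge $f$. The edge $f$ together with the $f$-component of $x$ is the *joint* between the two occurrences.

A ring encodes a configuration. The head gives the state, and the non-blank letters, read from just after the head, give the queue. A world satisfying $\iota$ carries a ring for the initial configuration.

Let a non-final head $(x_0,H)$ be followed by $(x_L,B)$. Suppose $x_0,\dots,x_L$ is a $u$-chain with $\lambda_s$ true at $x_s$ for $1\le s<L$. A *step* replaces the two occurrences by the lists at $x_1,\dots,x_{L-1}$.

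The result is a ring, because the edge on which the $s$-th list begins contains $u_s$, and the edge on which it ends contains $u_{s+1}$. If $B$ is not blank, the new ring encodes the next configuration. Otherwise it encodes the same one, with one blank fewer before the front of the queue. So successive steps follow the run of the machine.

**Lemma A.2.** If the machine rejects, then $\Phi$ has no $M$-model.

*Proof.* Suppose $\Phi$ holds at some world, and start with the initial ring. All worlds considered lie in one $G$-component and so satisfy $\theta$.

Given $(x_0,H)$ and $(x_L,B)$ as above, Lemma 1 shows that the antecedent of (1) holds at $x_0$. This gives $x_1,\dots,x_k$. Since $x_kR_e^*x_L$, Lemma 1 also gives a $u_{k+1}\dots u_L$-chain from $x_k$ to $x_L$. By (2), its interior worlds satisfy the remaining $\lambda_s$. Thus every step can be performed. We reach a rejecting head, contradicting $\theta$. ∎

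**Lemma A.3.** If the machine does not reject, then $\Phi$ has an $M$-model.

*Proof.* Let $x,x'$ lie in one $e$-component, and let $v_1\dots v_h$ be an alternating word over $e$ with $h\ge2$. To *attach* a $v$-chain from $x$ to $x'$, add new worlds $x_1,\dots,x_{h-1}$. Put $x_1$ in the $v_1$-class of $x$ and $x_{h-1}$ in the $v_h$-class of $x'$. Make $\{x_{s-1},x_s\}$ a $v_s$-class for $1<s<h$, and let all other classes of new worlds be singletons.

In $K_e$, this adds a possibly closed path of $h-1$ edges, with new interior vertices and with both ends in one component. In any other $K_f$, each new edge has an end of degree one. Hence attaching never merges components, and it creates new simple paths between old vertices only in $K_e$.

*Construction.* Start with one world, where exactly the tokens of $\iota$ are true. As long as the head is not final, perform a step by attaching a $u$-chain. Make true at its new worlds exactly the tokens of their lists, and also $z_\rho$ at $x_k$.

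After all steps, possibly infinitely many, repair the frame. Whenever $xR_e^*x'$ but not $xR_vx'$ for an alternating word $v$ of length $m_e<\infty$, attach a $v$-chain with no true atoms. Treat such defects one at a time, in countably many rounds. The union is an $M$-frame by Lemma 1. We establish two properties of this model.

*(a) Each joint is followed, in all rings together, by at most one letter occurrence.*

A step removes the joint between $H$ and $B$ and keeps all other joints. The joints it creates are of two forms: $(f,\{x_s\})$ with $f\cap e=\varnothing$, and $(f,\{x_s,x_{s+1}\})$ with $f\cap e=\{u_{s+1}\}$. They are pairwise distinct and consist of new worlds.

The initial joints are distinct, and components never merge. So the joints of each ring are distinct, and a removed joint never returns. A letter occurrence leaves the ring only when the joint before it is removed. This proves (a).

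*(b) For each step, the only $u_{k+1}\dots u_L$-chain from $x_k$ to $x_L$ is the attached one.*

Let $P$ be the $u_{k+1}$-class of $x_k$, and $P'$ the $u_L$-class of $x_L$. It suffices to show that the path with the $m-1$ edges $x_{k+1},\dots,x_{L-1}$ is the only simple path of length at most $m-1$ from $P$ to $P'$ in $K_e$. This holds just after the step, since any other path must first traverse the $k\ge m$ edges $x_k,\dots,x_1$.

A simple path from $P$ to $P'$ created by a later attachment contains the whole attached path. For a later step, that path has at least $2m-1$ edges. For a repair, it has $m-1$ edges, but its ends were at distance greater than $m-1$, so they are not $P$ and $P'$. In both cases the new path is too long. This proves (b).

Now $\iota$ holds at the first world, and no rejecting head occurs. Suppose the antecedent of (1) holds at a world. That occurrence of $H$ was replaced in some step. By (a), the letter replaced with it was $B$, so the attached chain witnesses (1).

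Suppose $z_\rho$ holds at a world. It is the world $x_k$ of a step with rule $\rho$. By (a), the only world satisfying $B$ in its $e$-component is $x_L$. Then (b) gives (2). So $\theta$ holds everywhere. ∎

Lemmata A.2 and A.3 prove item 1. For item 2, let $G$ be the spherical triple and replace $C_G$ by the string of boxes from Theorem 1. Item 3 follows from Lemma A.2 and the next lemma.

**Lemma A.4.** If $m_e\ge3$ for all $e$ and the machine accepts, then $\Phi$ has a finite $M$-model.

*Proof.* The construction of Lemma A.3 now makes a finite number $N$ of steps. Add new atoms $a_0,\dots,a_{2N}$ and put $a_{2N+1}=\bot$. Make $a_0$ true at the first world. In step number $h$, make $a_{2h-1}$ true at $x_1,\dots,x_k$ and $a_{2h}$ true at $x_{k+1},\dots,x_{L-1}$.

Form $\theta'$ from $\theta$ by taking a copy of (1) and (2) for each $\nu\le2N$, with $a_\nu$ conjoined to $H$ in (1) and to $z_\rho$ in (2), and with $a_{\nu+1}$ conjoined to each $\lambda_s$. The new head of a step lies at $x_{L-1}$, so $\theta'$ holds everywhere.

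Let $c$ be the largest $L$ of any rule. By Theorem 3, there is a finite $M$-model with a world $x$ satisfying $\iota\wedge a_0$, such that $\theta'$ holds at all worlds within $2Nc$ steps of $x$.

Call a world *active* if, for some $\nu\le 2N$, it satisfies $a_\nu$ and is within $\nu c$ steps of $x$. Make all tokens and all $z_\rho$ false at the other worlds.

If $H$ or $z_\rho$ is still true at a world, then that world is active through some $\nu$. The worlds at which the $\nu$-th copies demand atoms satisfy $a_{\nu+1}$ and are within $(\nu+1)c$ steps of $x$, so they are active too. Removing other occurrences of $B$ only removes demands. No active world has a rejecting head. Hence $\theta$ holds everywhere, and $\Phi$ holds at $x$. ∎

## B The Logics of Generalized Commutativity

### Proof of Theorem 6

Consider a frame of wC$_\ell$-S5$_n$, and let $u$ list a group $G$ without repetitions, where $|G|\ge\ell$. Any two adjacent letters lie in a factor of length $\ell$, so $R_u$ does not depend on the order. As in Theorem 1, it follows that

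$$R_u=R_G^*.\tag{3}$$

**The case $\ell=n$.** Restrict a model of $\varphi$ to the $\mathcal{AG}$-component of a world satisfying $\varphi$. By (3), $R_u$ is universal for every listing $u$ of $\mathcal{AG}$.

With the notation of Section A.4, identify worlds with the same $(t,(p_i)_i)$, and let two of the new worlds be $i$-related if they have the same $p_i$. Chains map to chains. So every such $R_u$ remains universal, and false formulae $\Box_i\psi$ and $C_G\psi$ keep their witnesses. True ones remain true, because the labels in each $p_i$ agree on $\Box_i\psi$, and on $C_G\psi$ when $i\in G$. We obtain a model of at most doubly exponential size, which gives decidability.

**The case $\ell<n$.** Let $E=\{4,\dots,\ell+1\}$, possibly empty, and let the word $v$ list $E$. Take the formula $\Phi$ of Section A.5 for $G=\{1,2,3\}$ with all three entries equal to $2$. Then (2) has the single instance $s=L-1$. Make three changes:

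- in (1), replace $\Diamond_{u_1u_2}B$ by $\Diamond_{u_1u_2v}B$;
- in (2), replace $\Diamond_{u_L}B$ by $\Diamond_{vu_L}B$;
- replace $C_G$ by $\Box_{123v}$.

The result is a formula $\Phi'\in\mathcal L$.

If the machine does not reject, take the three-agent model of Lemma A.3 and give all other agents the identity relation. All relations commute, so this is a model of wC$_\ell$-S5$_n$, and it satisfies $\Phi'$.

Conversely, repeat the proof of Lemma A.2 with $R^*_{f\cup E}$ in place of $R_f^*$ in the definition of rings. By (3), the modified $\theta$ holds throughout the relevant $(G\cup E)$-component. Since $|e\cup E|=\ell$, we also have

$$R^*_{e\cup E}=R_{u_1u_2v}=R_{u_{L-1}vu_L}.$$

So we obtain $x_1,\dots,x_{L-1}$ as before, except that the last link is now $x_{L-1}R_{vu_L}x_L$. As $u_L\in\mathrm{out}(B)$, this link stays within an $(\mathrm{out}(B)\cup E)$-component, and the step again yields a ring. Hence $\Phi'$ is satisfiable iff the machine does not reject. ∎
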